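# The Boolean mean dimension of random features without Gaussian equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demyanenko, Feinauer, Malatesta and Saglietti found a closed formula for the Boolean mean dimension (BMD) of the random feature model, and used it to locate a peak of the BMD at the interpolation threshold. Their derivation linearizes the effect of resampling an input and applies the Gaussian equivalence theorem to the activation and to its derivative. We give an elementary proof that uses neither step. It rests on the one-dimensional central limit theorem and a second-moment bound for a pair of neurons. The result holds for all second-layer weights at once, so it applies to any training procedure. It covers ReLU, and all standardized i.i.d. inputs with finite moments. For activations with a nonzero quadratic Hermite coefficient, the original formula needs a rank-one correction, which we determine.

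## 1 Introduction

The number of parameters of a neural network says little about the complexity of the function it has learned. The *mean dimension* measures this complexity directly, as the average number of inputs that take part in an interaction. For uniform binary inputs it is called the Boolean mean dimension.

The main result of [1] expresses the BMD of a random feature model (RFM) as a ratio of two explicit quadratic forms in the second-layer weights. For odd activations the ratio reduces to $1+(\bar\kappa_2-\kappa_2)q_d/Q_d$, where $q_d$ and $Q_d$ are order parameters of the trained network.

The derivation in [1, Appendix B.2] is a formal one. It replaces finite differences by derivatives, and then uses the Gaussian equivalence theorem (GET) to replace the neurons and their derivatives by linear functions plus independent noise. Trained weights depend on the features, so a proof along this route must control the Taylor remainder and both replacements for such weights, with non-Gaussian inputs.

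Here we avoid these three approximations by changing the order of averaging. We never study the joint law of different neurons under a random input. Instead we square the interaction of two neurons and average over their Gaussian features first. What remains is a smooth function of a $2\times2$ covariance matrix, whatever the input law and even if the activation has kinks. Once a quadratic polynomial is removed from the activation, this function vanishes to third order at the identity, and Cauchy–Schwarz disposes of all the interactions. The same estimate serves for the numerator, the denominator and the cross terms.

## 2 Related works

### 2.1 Random features and kernel matrices

The order parameters of the RFM were computed by the replica method in [2]. A rigorous GET, for Gaussian inputs and smooth odd activations, is proved in [3]. The closest analogue of the numerator of the BMD is the expected squared gradient, analyzed for Gaussian inputs in [4]. General operator-norm bounds for kernel matrices have been obtained from hypercontractivity and matrix concentration [5], and from decoupling and the non-commutative Khintchine inequality [6]. We use none of these results, and we know of no earlier rigorous proof of the BMD formula.

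Several ideas below are borrowed. El Karoui [7] bounds the cubic remainder of a kernel matrix in Frobenius norm and its quadratic part by a fourth trace moment, and he also finds a rank-one term. The exchange of features and inputs is familiar from [5]. Differentiating a Gaussian expectation in its covariance goes back to Price [8]. Finite differences of neural kernels on the cube appear in [9]. What we add is to apply the exchange directly to the resampling differences (Lemma B.2) and to deduce the other interaction bounds from this one (Lemma B.3).

### 2.2 Mean dimension

The mean dimension is built on the ANOVA expansion [10, 11]. Its expression as a sum of influences is classical [12, 13, 14], and is reproved in [1, Appendix A] through two inclusion–exclusion lemmas. Our Appendix A gives a short proof without those lemmas. That argument is essentially the classical one, and we claim no novelty for it. The mean dimension of a single neuron with Gaussian inputs is studied in [15].

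## 3 Mean Dimension

### 3.1 Mathematical definition

Let $x$ be a random vector in $\mathbb R^D$ and let $f(x)$ be square integrable and non-constant. The ANOVA components $f_u$, for $u\subseteq[D]$, and the mean dimension are defined by

$$\sum_{v\subseteq u}f_v=\mathbb E[f\mid x_u],\qquad M_f=\frac{\sum_u|u|\,\mathbb E f_u^2}{\operatorname{Var}f}.\tag{1}$$

### 3.2 Influences

Let $x^{\oplus k}$ be $x$ with $x_k$ replaced by a fresh sample $x_k'$ from its conditional law given the other coordinates. Set

$$\Delta_kf=f(x)-f(x^{\oplus k}),\qquad \mathcal I(f,g)=\frac12\sum_{k=1}^D\mathbb E[\Delta_kf\,\Delta_kg].$$

Thus $\mathcal I(f)=\mathcal I(f,f)$ is the total influence, written $\sum_k\tau_k^2$ in [1].

**Proposition 3.1.** *For every law of $x$ and all square-integrable $f,g$,*

$$\mathcal I(f,g)=\sum_u|u|\,\mathbb E[f_u\,g].\tag{2}$$

*Hence $M_f=\mathcal I(f)/\operatorname{Var}f$ whenever the $f_u$ are orthogonal. If the coordinates are independent, then $\mathbb E[f_ug_v]=0$ for all $u\ne v$.*

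The proof is in Appendix A. Orthogonality is also used in [1], and it cannot be dropped. If $x_1=x_2$ is a uniform sign and $f=x_1$, then (1) gives $M_f=4$, while $\mathcal I(f)=0$.

## 4 Analytical results

### 4.1 Model definition

Let $F$ be a $D\times N$ matrix of independent standard Gaussians, and let $a_1,\dots,a_N$ be the columns of $F/\sqrt D$. The RFM is

$$\hat y(w;x)=\frac1{\sqrt N}\sum_{i=1}^Nw_i\,\sigma(a_i\cdot x),$$

and $M_f(w)$ denotes its mean dimension at fixed $F$ and $w$. We assume the following.

- $N,D\to\infty$ with $D/N\to\alpha_D\in(0,\infty)$.
- The $x_k$ are i.i.d. from a fixed law with mean $0$, variance $1$ and all moments finite. Uniform signs give the BMD.
- The activation is *admissible*: it is continuous, it is $C^1$ outside a finite set, and its derivative is bounded by a polynomial. We set the derivative to $0$ on the finite set.

With $Z$ standard Gaussian, define

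$$\kappa_0=\mathbb E\sigma(Z),\qquad \kappa_1=\mathbb E\sigma'(Z),\qquad \kappa_2=\mathbb E\sigma(Z)^2,\qquad \kappa_\star^2=\kappa_2-\kappa_1^2-\kappa_0^2,$$

$$\bar\kappa_1=\mathbb E[Z\sigma'(Z)],\qquad \bar\kappa_2=\mathbb E\sigma'(Z)^2,\qquad \bar\kappa_\star^2=\bar\kappa_2-\bar\kappa_1^2-\kappa_1^2 .$$

For smooth $\sigma$ we have $\bar\kappa_1=\mathbb E\sigma''(Z)$, as in [1]. An affine activation has mean dimension $1$, so we exclude it. Then $\kappa_\star^2>0$. Put

$$\Omega_{ij}=a_i\cdot a_j,\qquad \Psi_{ij}=\kappa_\star^2\delta_{ij}+\kappa_1^2\Omega_{ij},\qquad \bar\Psi_{ij}=\bar\kappa_\star^2\Omega_{ii}\delta_{ij}+\kappa_1^2\Omega_{ij}+\bar\kappa_1^2(\Omega_{ij})^2 .$$

### 4.2 The BMD of the RFM

We write $o(1)$ for a quantity whose supremum over the weights under consideration tends to zero in probability over $F$. The formula of [1, Section 4.3] is

$$M_f(w)=\frac{w^\top\bar\Psi w}{w^\top\Psi w}+o(1).\tag{3}$$

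**Theorem 4.1.** *Let $\gamma=\bar\kappa_2-\kappa_2+\kappa_0^2$ and $t(w)=\sum_iw_i/(\sqrt D\,|w|)$. There is a constant $C$, depending only on $\sigma$, such that uniformly over $w\neq0$,*

$$\left|M_f(w)-1-\frac{\gamma\,|w|^2}{w^\top\Psi w}\right|\le C\sqrt{\operatorname{Var}(x_1^2)}\;|\bar\kappa_1t(w)|+o(1),\tag{4}$$

$$\frac{w^\top\bar\Psi w}{w^\top\Psi w}=1+\frac{\big(\gamma+\bar\kappa_1^2t(w)^2\big)|w|^2}{w^\top\Psi w}+o(1).\tag{5}$$

*In particular, (3) holds for every input law above whenever $\bar\kappa_1t(w)\to0$. If $\sigma$ is odd, then $\bar\kappa_1=0$ and (3) holds for all $w$.*

The proof is in Appendix B.

For binary inputs $\operatorname{Var}(x_1^2)=0$, so (4) determines the BMD for every activation and every $w$. Comparison with (5) shows that the condition $\bar\kappa_1t(w)\to0$ is then necessary for (3). Without the condition, one must subtract $\bar\kappa_1^2/D$ from every entry of $\bar\Psi$. For example, take $\sigma(z)=z^2$ and $w=(1,\dots,1)$. The network is a constant plus pairwise interactions, so its BMD is exactly $2$, while the ratio in (3) tends to $2+2/\alpha_D$.

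### 4.3 Trained networks

Since the theorem is uniform in $w$, we may insert any nonzero weights $w_\star$ that depend on $F$ and on a training set. Define

$$q=\frac{|w_\star|^2}{N},\qquad p=\frac{w_\star^\top\Omega w_\star}{N},\qquad Q=\kappa_\star^2q+\kappa_1^2p .$$

For any teacher, loss and regularization, the BMD is

$$M_f(w_\star)=1+(\bar\kappa_2-\kappa_2+\kappa_0^2)\,\frac qQ+o(1).\tag{6}$$

If $\sigma$ is odd, then $\kappa_0=0$ and (6) holds for all the input laws above. This is the order-parameter formula of [1], proved for the individual trained network. Whenever $q\to q_d>0$ and $Q\to Q_d$ in probability, its limit is $1+(\bar\kappa_2-\kappa_2)q_d/Q_d$.

## 5 Discussion

The proof explains the form of (6). Apart from an additive function of the inputs, the neurons behave like an orthogonal family, both for the variance and for the total influence. An additive function contributes equally to these two quantities. Their difference therefore depends on the weights only through $|w|^2$.

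Two limits of scope should be stated. First, the convergence and the limiting values of $q$ and $p$ are a separate question, for which [1] reviews the calculation of [2]. We neither use nor reprove that calculation. Second, the universality remark in [1] mentions only two input moments, while we assume that all moments are finite. This covers the binary, Gaussian and rescaled uniform laws considered there. Some further assumption is needed for general activations, since $\sigma(z)=z^3$ needs a sixth moment for the variance to exist. We have not sought the weakest one for each $\sigma$.

# Supplemental Material

## A Proof of Proposition 3.1

Given $x_{\setminus k}$, the vectors $x$ and $x^{\oplus k}$ are independent and identically distributed. Therefore

$$\tfrac12\mathbb E[\Delta_kf\,\Delta_kg]=\mathbb E\big[(f-\mathbb E[f\mid x_{\setminus k}])\,g\big]=\sum_{u\ni k}\mathbb E[f_u\,g].$$

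The last step is definition (1) at $u=[D]$ and at $u=[D]\setminus\{k\}$. Summing over $k$ gives (2).

Now let the coordinates be independent and let $k\in u$. The sum $\sum_{k\in v\subseteq u}f_v=\mathbb E[f\mid x_u]-\mathbb E[f\mid x_{u\setminus k}]$ has zero average over $x_k$. By induction on $|u|$, so does $f_u$. If $u\ne v$, averaging over a coordinate that lies in exactly one of them gives $\mathbb E[f_ug_v]=0$. ∎

## B Proof of Theorem 4.1

By homogeneity we take $|w|=1$ and drop the factor $N^{-1/2}$. For an admissible function $\varphi$, write

$$\varphi_i(x)=\varphi(a_i\cdot x),\qquad \varphi_w=\sum_iw_i\varphi_i .$$

Besides $\operatorname{Cov}$ and $\mathcal I$, we use the form $\mathcal L(f,g)=\sum_k\mathbb E[x_kf]\,\mathbb E[x_kg]$, with $\mathcal L(f)=\mathcal L(f,f)$. Bessel's inequality and Proposition 3.1 give

$$\mathcal L(f)\le\operatorname{Var}f\le\mathcal I(f)\le D\operatorname{Var}f.\tag{7}$$

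We use three textbook facts.

- **(F1)** If $|a|\to1$ and $|a|_\infty\to0$, then $a\cdot x$ converges in law to $Z$ (Lindeberg).
- **(F2)** For centered i.i.d. $\xi_k$ with all moments finite, $\mathbb E|\sum_kc_k\xi_k|^n\le C_n|c|^n$ for every $n\geq 2$ (Marcinkiewicz–Zygmund).
- **(F3)** $\max_i\big(\big||a_i|-1\big|+|a_i|_\infty\big)\to0$ in probability, by Gaussian tails and a union bound. Also $\|\Omega\|\le(2+\sqrt{N/D})^2$ with probability tending to one [16, Corollary 5.35].

We first prove four lemmas. The fourth is not needed when $\sigma$ is odd.

### B.1 One neuron

**Lemma B.1.** *For admissible $\varphi,\psi$, the following limits hold in probability, uniformly in $i$:*

$$\operatorname{Cov}(\varphi_i,\psi_i)\to\operatorname{Cov}(\varphi(Z),\psi(Z)),\qquad \mathcal I(\varphi_i,\psi_i)\to\mathbb E[\varphi'(Z)\psi'(Z)],\qquad \mathcal L(\varphi_i)\to(\mathbb E\varphi'(Z))^2 .$$

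*Proof.* By (F3), it suffices to treat an arbitrary deterministic sequence $a_i=a$ with $|a|\to1$ and $|a|_\infty\to0$. By (F2), all the variables below have bounded moments, so convergence in law implies convergence of expectations. The first limit thus follows from (F1).

Choose any $k=k(D)$ and put $\delta=x_k-x_k'$. Then

$$\Delta_k\varphi_i=a_k\,\delta\,J_\varphi,\qquad J_\varphi=\int_0^1\varphi'(a\cdot x-s\,a_k\delta)\,ds,$$

where $a_k$ is the $k$-th coordinate of $a$. The variable $a\cdot x-a_kx_k$ is independent of $\delta$, we have $a_k\to0$, and $\varphi',\psi'$ are continuous outside a finite set. By (F1), $(\delta,J_\varphi,J_\psi)$ therefore converges in law to $(\delta,\varphi'(Z),\psi'(Z))$, with $Z$ independent of $\delta$. Since $\mathbb E\delta^2=2$,

$$\tfrac12\mathbb E[\Delta_k\varphi_i\,\Delta_k\psi_i]=a_k^2\big(\mathbb E[\varphi'(Z)\psi'(Z)]+o(1)\big),$$

$$\mathbb E[x_k\varphi_i]=\tfrac12\mathbb E[\delta\,\Delta_k\varphi_i]=a_k\big(\mathbb E\varphi'(Z)+o(1)\big).$$

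The errors are uniform in $k$, because $k(D)$ was arbitrary. Sum the first identity, and the square of the second, over $k$. ∎

### B.2 Two neurons

Say that an admissible $\varphi$ has *order $m$* if $\mathbb E[Z^j\varphi(Z)]=0$ for $0\le j<m$.

**Lemma B.2.** *If $\varphi$ has order $m\ge2$, then $\mathbb E_F\,\mathcal I(\varphi_1,\varphi_2)^2=O(D^{-m})$.*

*Proof.* Write the square using an independent copy $y$ of $x$, and average over the independent vectors $a_1,a_2$ first. This gives

$$\mathbb E_F\,\mathcal I(\varphi_1,\varphi_2)^2=\frac14\sum_{k,l}\mathbb E\big(\Delta_k^x\Delta_l^yK\big)^2,\qquad K(x,y)=\mathbb E_{a_1}[\varphi(a_1\cdot x)\,\varphi(a_1\cdot y)].\tag{8}$$

Since $a_1$ is Gaussian, $K=\Phi(\Sigma)$, where

$$\Sigma=\frac1D\begin{pmatrix}x\cdot x&x\cdot y\\x\cdot y&y\cdot y\end{pmatrix},\qquad \Phi(\Sigma)=\mathbb E_{z\sim\mathcal N(0,\Sigma)}[\varphi(z_1)\varphi(z_2)].$$

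Differentiating the Gaussian density shows that $\Phi$ is smooth on positive definite matrices. At $\Sigma=\mathbb I$, a derivative of order $j$ multiplies the density by a polynomial in $(z_1,z_2)$ of degree at most $2j$. If $j<m$, each monomial has degree below $m$ in one of the two variables, so it integrates to zero against $\varphi(z_1)\varphi(z_2)$. Taylor's theorem then gives

$$\|\nabla^j\Phi(\Sigma)\|\le C\|\Sigma-\mathbb I\|^{m-j}\qquad\text{for } j=1,2\text{ and }\|\Sigma-\mathbb I\|\le\tfrac12.\tag{9}$$

Fix $k,l$. Let the $k$-th coordinate of $x$ move from $x_k$ to $x_k'$, and the $l$-th coordinate of $y$ move from $y_l$ to $y_l'$. Put

$$\rho=1+|x_k|+|x_k'|+|x_l|+|y_l|+|y_l'|+|y_k| .$$

The resulting rectangle has sides at most $\rho$. On it, the two first derivatives of $\Sigma$ are $O(\rho/D)$, and the mixed derivative has norm $\delta_{kl}/D$. Let $\eta$ be the maximum of $\|\Sigma-\mathbb I\|$ on the rectangle, so that $\eta\le\|\Sigma(x,y)-\mathbb I\|+C\rho^2/D$. By (F2), every moment of $\sqrt D\,\eta$ is bounded, as is every moment of $\rho$.

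If $\eta\le\frac12$, integrate the mixed derivative of $\Phi(\Sigma)$ over the rectangle. The chain rule and (9) give

$$|\Delta_k^x\Delta_l^yK|\le C\rho^4\left(\frac{\eta^{m-2}}{D^2}+\delta_{kl}\frac{\eta^{m-1}}{D}\right).$$

The event $\eta>\frac12$ has probability $O(D^{-n})$ for every $n$. At each corner of the rectangle, $|K|\le C(1+\operatorname{tr}\Sigma)^C$ has bounded moments. By Cauchy–Schwarz, this event also contributes $O(D^{-n})$ for every $n$.

The $(k,l)$ term of (8) is thus $O(D^{-m-2}+\delta_{kl}D^{-m-1})$. Summing over $k,l$ proves the claim. ∎

**Lemma B.3.** *Let $\varphi$ have order $2$, let $\psi$ have order $3$, and let $B$ be any of $\mathcal I,\operatorname{Cov},\mathcal L$. Then*

$$B(\varphi_w,\psi_w)=\sum_iw_i^2B(\varphi_i,\psi_i)+o(1).$$

Order $3$ implies order $2$, so $\varphi=\psi$ is allowed.

*Proof.* By (7), the square-integrable functions modulo constants form a Hilbert space under $\mathcal I$, and $B(f,g)=\mathcal I(f,Pg)$ for a self-adjoint contraction $P$. Let $T_\varphi=\mathbb E_F[\varphi_1\otimes\varphi_1]$ be the second-moment operator on this space. By independence, $\|T_\varphi\|_{\rm HS}^2=\mathbb E_F\,\mathcal I(\varphi_1,\varphi_2)^2$. Independence and Lemma B.2 give

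$$\mathbb E_FB(\varphi_1,\psi_2)^2=\operatorname{tr}(T_\varphi PT_\psi P)\le\|T_\varphi\|_{\rm HS}\|T_\psi\|_{\rm HS}=O(D^{-5/2}).$$

For every unit vector $w$, Cauchy–Schwarz gives

$$\Big(\sum_{i\ne j}w_iw_jB(\varphi_i,\psi_j)\Big)^2\le\sum_{i\ne j}B(\varphi_i,\psi_j)^2.\tag{10}$$

The right side does not depend on $w$, and its expectation is $O(N^2D^{-5/2})\to0$. ∎

### B.3 The quadratic term

**Lemma B.4.** *Let $S=\sum_iw_ia_ia_i^\top$. Then*

$$\sum_kS_{kk}^2=t(w)^2+o(1),\qquad \sum_{k\ne l}S_{kl}^2=1+o(1).$$

*Proof.* Let $b_i=(a_{ik}^2-1/D)_k$. The diagonal of $S$ is $\sum_iw_ib_i$ plus a constant vector of length $|t(w)|\le\sqrt{N/D}$. We have $\max_i|b_i|\to0$ by (F3), and $\mathbb E(b_1\cdot b_2)^2=4D^{-3}$. As in (10), it follows that $|\sum_iw_ib_i|=o(1)$. This proves the first claim.

The second sum equals $w^\top Hw$, where $H_{ij}=2c_i\cdot c_j$ and $c_i=(a_{ik}a_{il})_{k<l}$. Equivalently,

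$$H_{ij}=(a_i\cdot a_j)^2-\sum_ka_{ik}^2a_{jk}^2 .$$

By (F3), $H_{ii}\to1$ uniformly in $i$. For $i\neq j$, both terms have $L^4$ norm $O(1/D)$, so $\mathbb EH_{12}^4=O(D^{-4})$.

Let $H_0$ be $H$ with its diagonal set to zero, and expand $\mathbb E\operatorname{tr}H_0^4$. Since $\mathbb E[c_ic_i^\top]=D^{-2}\mathbb I$, a term with four distinct indices equals $16\binom D2D^{-8}$. There are $O(N^3)$ other terms, each at most $\mathbb EH_{12}^4$ by Hölder's inequality. Hence

$$\mathbb E\|H_0\|^4\le\mathbb E\operatorname{tr}H_0^4=O(N^4D^{-6}+N^3D^{-4})\to0 .\qquad∎$$

### B.4 Proof of the theorem

Let $h(z)=z^2-1$ and define $r$ by

$$\sigma(z)=\kappa_0+\kappa_1z+\tfrac12\bar\kappa_1h(z)+r(z).$$

Gaussian integration by parts gives $\mathbb E[Z\sigma(Z)]=\kappa_1$ and $\mathbb E[h(Z)\sigma(Z)]=\bar\kappa_1$. So $r$ has order $3$, while $h$ has order $2$. Also $r'=\sigma'-\kappa_1-\bar\kappa_1z$. Under the standard Gaussian law, therefore,

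$$\mathbb Er^2=\kappa_\star^2-\tfrac12\bar\kappa_1^2,\qquad \mathbb E(r')^2=\bar\kappa_\star^2,\qquad \mathbb Er'=\mathbb E[hr]=\mathbb E[h'r']=0 .$$

Let $v=\sum_iw_ia_i$. Then $|v|^2=w^\top\Omega w$ is bounded by (F3), and the network is

$$\sigma_w=\text{const}+\kappa_1\,v\cdot x+\tfrac12\bar\kappa_1h_w+r_w .$$

**The remainder.** Lemmas B.1 and B.3 give

$$\operatorname{Var}r_w=\kappa_\star^2-\tfrac12\bar\kappa_1^2+o(1),\qquad \mathcal I(r_w)=\bar\kappa_\star^2+o(1).$$

They also show that $\operatorname{Cov}(h_w,r_w)$, $\mathcal I(h_w,r_w)$ and $\mathcal L(r_w)$ are $o(1)$. By (2),

$$|\mathcal I(v\cdot x,r_w)|=|\operatorname{Cov}(v\cdot x,r_w)|\le|v|\,\mathcal L(r_w)^{1/2}=o(1).$$

So all cross terms involving $r_w$ are negligible.

**The polynomial part.** Up to a constant, $\sigma_w-r_w=A+U$, where

$$A=\sum_k\big(\kappa_1v_kx_k+\tfrac12\bar\kappa_1S_{kk}x_k^2\big),\qquad U=\bar\kappa_1\sum_{k<l}S_{kl}x_kx_l .$$

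The non-constant ANOVA components of $A$ have $|u|=1$, and those of $U$ have $|u|=2$. By Proposition 3.1, $A$ and $U$ are orthogonal for both $\operatorname{Cov}$ and $\mathcal I$, with $\mathcal I(A)=\operatorname{Var}A$ and $\mathcal I(U)=2\operatorname{Var}U$. By Lemma B.4, $\operatorname{Var}U=\frac12\bar\kappa_1^2+o(1)$.

**The ratio.** Adding the contributions,

$$\operatorname{Var}\sigma_w=\operatorname{Var}A+\kappa_\star^2+o(1),\qquad \mathcal I(\sigma_w)=\operatorname{Var}A+\bar\kappa_1^2+\bar\kappa_\star^2+o(1).$$

Since $\bar\kappa_1^2+\bar\kappa_\star^2-\kappa_\star^2=\gamma$ and $\kappa_\star^2>0$,

$$M_f(w)=1+\frac{\gamma}{\kappa_\star^2+\operatorname{Var}A}+o(1).$$

The triangle inequality and Lemma B.4 give

$$\Big|\sqrt{\operatorname{Var}A}-|\kappa_1||v|\Big|\le\tfrac12\sqrt{\operatorname{Var}(x_1^2)}\;|\bar\kappa_1t(w)|+o(1).$$

The map $s\mapsto\gamma/(\kappa_\star^2+s^2)$ is Lipschitz, and $w^\top\Psi w=\kappa_\star^2+\kappa_1^2|v|^2$. This proves (4).

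Finally, $\sum_{i,j}w_iw_j(\Omega_{ij})^2=\sum_{k,l}S_{kl}^2$. By (F3) and Lemma B.4,

$$w^\top\bar\Psi w=\bar\kappa_\star^2+\kappa_1^2|v|^2+\bar\kappa_1^2\big(1+t(w)^2\big)+o(1)=w^\top\Psi w+\gamma+\bar\kappa_1^2t(w)^2+o(1).$$

Dividing by $w^\top\Psi w\ge\kappa_\star^2$ proves (5). ∎
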